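# Optimal Regret for Two-Point Bandit Convex Optimization with Hidden Cumulative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Dekel and Xiao (2010) proved that two queries per round give expected regret $O(d^2G^2\sum_t 1/\sigma_{1:t})$ when the loss on round $t$ is $G$-Lipschitz and $\sigma_t$-strongly convex, and the player is told $\sigma_t$. We show that, up to logarithmic factors, $\sigma_{1:t}$ can be replaced by the smallest eigenvalue $\Lambda_t$ of the sum of the curvature matrices of the first $t$ losses. This quantity can grow linearly even if no loss is strongly convex. The player is told nothing about curvature, and the bound holds with high probability against adaptive adversaries and the best point in hindsight. The factor $d^2$ in the original bound is known to be improvable to $d$. In the strengthened bound it is optimal: when $\Lambda_t\ge\sigma t$, the minimax regret on a ball of diameter $D$ is $\tilde\Theta(\min\{GD\sqrt{dT},\,d^2G^2/\sigma\})$, for $T\ge d$ and $\sigma$ at most $G/D$ divided by a polylogarithmic factor.

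## 1 Introduction

Two-point bandit convex optimization is a game played for $T$ rounds on a convex set $\mathcal K\subseteq\mathbb R^d$ of diameter $D$. On round $t$, an adversary who knows the history secretly picks a convex, $G$-Lipschitz loss $\ell_t$. The player then picks $y_{t,1},y_{t,2}\in\mathcal K$ and sees the loss at these two points. The player's regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\frac{\ell_t(y_{t,1})+\ell_t(y_{t,2})}2-\min_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).$$

The game is due to Agarwal et al. (2010). Suppose that $\ell_t$ is $\sigma_t$-strongly convex, and write $\sigma_{1:t}=\sigma_1+\dots+\sigma_t$. Their Theorem 3 bounds the expected regret against any fixed point, up to a smoothing error, by

$$\frac{d^2G^2}{2}\sum_{t=1}^T\frac1{\sigma_{1:t}}.\tag{1}$$

Later work sharpened the dependence on dimension. The optimal rate for convex losses is $GD\sqrt{dT}$ (Duchi et al., 2015; Shamir, 2017), and Shamir's variance bound turns the $d^2$ in (1) into $d$. When every loss is $\sigma$-strongly convex, $O(dG^2\log(T)/\sigma)$ is attainable in expectation (Yu et al., 2026) and with high probability against a fixed point (Ye, 2026). Against the best point in hindsight, Ye's bound has leading term $d^2G^2\log(T)/\sigma$.

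These fast rates credit each loss only with its curvature in the flattest direction. Consider

$$\ell_t(x)=\tfrac12(\langle a_t,x\rangle-b_t)^2+\psi_t(x),$$

where $\psi_t$ is an arbitrary convex function, such as a linear cost or an $\ell_1$ penalty. Such a loss is in general neither strongly convex nor exp-concave, so the results above give only $\sqrt{dT}$. Yet the sum of the losses is strongly convex once the vectors $a_t$ span the space. To capture this, let $H_t\succeq0$ be any matrix such that

$$\ell_t(x)-\tfrac12x^\top H_tx\ \text{ is convex on }\mathcal K,\qquad\text{and let}\qquad\Lambda_t=\lambda_{\min}(H_1+\dots+H_t).\tag{2}$$

The choice $H_t=\sigma_tI$ gives $\Lambda_t=\sigma_{1:t}$, and other choices can give much more. With full information, following the leader has regret $O(G^2\sum_t1/\Lambda_t)$. A bandit player, however, sees two numbers per round and never sees $H_t$.

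Earlier treatments of varying curvature mostly assume that it is observed. The algorithms of Bartlett et al. (2008), Agarwal et al. (2010) and Luo et al. (2022) are given $\sigma_t$, and Luo et al. ask what can be done without it. Charikar et al. (2026) observe the whole loss. Yu et al. (2026) adapt to an unknown parameter shared by all rounds. With gradient feedback, Kamijima and Ito (2024) and Asgari (2026) allow unknown $\sigma_t$, but pay for the rounds that fall short of a reference level.

We give an algorithm that knows nothing about the matrices $H_t$ and has, with high probability, regret $\tilde O(\beta_T)$, where

$$\beta_T=\max_{1\le t\le T}\min\left\{GD\sqrt{dt},\ \frac{d^2G^2t}{\Lambda_t}\right\}\ \le\ \min\left\{GD\sqrt{dT},\ d^2G^2\sum_{t=1}^T\frac1{\Lambda_t}\right\}.\tag{3}$$

Thus (1) holds, up to logarithms, with $\Lambda_t$ in place of $\sigma_{1:t}$. When $\Lambda_t$ grows linearly, the dependence on the horizon drops from $\sqrt T$ to polylogarithmic. We also prove a matching lower bound for linear growth, using quadratic losses. The logarithmic factors are large and we have not optimized them. When every loss is strongly convex, the specialized bounds above remain sharper.

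Our algorithm maintains Gaussian distributions whose shapes follow the observed curvature. This idea, and its analysis through a Mahalanobis distance and a log-determinant, come from Newton methods for one-point bandits (Lattimore & György, 2023; Fokkema et al., 2024; see also Bakhtiari et al., 2026). We run such methods on the gap between the loss and its linearization, so that one of them can lose track of the comparator only after the player has gained enough to pay for it. We also use the normal-vector correction of Cutkosky and Orabona (2018) and a selection rule in the style of Lepski (1991).

The lower bound combines pointer chasing (Nisan & Wigderson, 1993) with a chain of quadratics, as used in distributed optimization (Arjevani & Shamir, 2015). Related lower bounds in other models appear in Dagan et al. (2019) and Rajaraman and Han (2026).

**Notation and Assumptions:** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathcal B$ for the unit ball. The set $\mathcal K$ is compact and contains $r\mathcal B$ for some $r>0$. The player knows $\mathcal K$, $G$, $T\ge2$ and a failure probability $\alpha\in(0,1)$. No smoothness is assumed. We set $\Lambda_0=0$ and $1/0=\infty$. Applying (2) along a diameter of $\mathcal K$ shows that $\Lambda_t\le4tG/D$.

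The expectation $\mathbb E_t$ conditions on everything before the player's random draws on round $t$, including $\ell_t$. The letter $C$ denotes absolute constants. We put

$$L=\left\lceil C_0\log\frac{dTD}{r\alpha}\right\rceil$$

for a sufficiently large absolute constant $C_0$. The constants $C$ do not depend on $C_0$, so we may assume that $L$ exceeds any of them.

## 2 Learning the curvature using two queries per round

Let $\mathcal X=(1-1/T)\mathcal K$ and $\delta=r/(2T)$, so that $\mathcal X+2\delta\mathcal B\subseteq\mathcal K$. Let $\Pi$ be the projection onto $\mathcal X$, and let $\varphi(y)=\|y-\Pi y\|$. For the analysis, extend $\ell_t$ to a convex $G$-Lipschitz function on $\mathbb R^d$, and let $f_t(y)$ be its average over $y+\delta\mathcal B$. Then $f_t$ is convex and $G$-Lipschitz, has a Lipschitz gradient, and satisfies $|f_t-\ell_t|\le G\delta$. Moreover, $\nabla^2f_t\succeq H_t$ almost everywhere on $\{\varphi<\delta\}$.

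A *gradient query* at $y$ uses a uniformly random unit vector $v$, plays $y\pm\delta v$, and returns

$$\tilde g=\frac d{2\delta}\big(\ell_t(y+\delta v)-\ell_t(y-\delta v)\big)v.$$

Its mean is $\nabla f_t(y)$ (Flaxman et al., 2005; Agarwal et al., 2010). Put $\zeta=\|\tilde g\|/(G\sqrt d)$. The difference quotient is an odd $G$-Lipschitz function of $v$, so concentration on the sphere, as in Shamir (2017), gives

$$\mathbb P(\zeta>a)\le4e^{-a^2/4}.\qquad\text{Also,}\quad|\langle\tilde g,e\rangle|=G\zeta\sqrt d\,|\langle v,e\rangle|\ \text{ for every }e.\tag{4}$$

The player keeps a gradient descent iterate $z\in\mathcal X$ and also explores at random points $X_j$ with means $\mu_j$. Suppose these points receive weights $q_j\ge0$ with $q=\sum_jq_j<1$. The remaining weight goes to the point $x$ defined by

$$\bar x=\frac{z-\sum_jq_j\mu_j}{1-q},\qquad x=\Pi\bar x,\qquad\nu=G\frac{\bar x-x}{\|\bar x-x\|},\tag{5}$$

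with $\nu=0$ if $\bar x=x$. Define $h_t=\nabla f_t(x)+\nu$ and the *gap function*

$$\Delta_t(y)=f_t(y)-f_t(x)-\langle h_t,y-\bar x\rangle,\qquad\bar\Delta_{t,j}=\mathbb E_t\Delta_t(X_j).$$

**Lemma 1** *The function $\Delta_t$ is convex and $3G$-Lipschitz, and $\Delta_t\ge-G\varphi$. For every $u$,*

$$(1-q)f_t(x)+\sum_jq_j\mathbb E_tf_t(X_j)-f_t(u)=\langle h_t,z-u\rangle+\sum_jq_j\bar\Delta_{t,j}-\Delta_t(u).$$

**Proof:** The first claim follows from $\|h_t\|\le2G$. Next,

$$\Delta_t(y)=\big[f_t(y)-f_t(x)-\langle\nabla f_t(x),y-x\rangle\big]+\langle h_t,\bar x-x\rangle+\langle\nu,x-y\rangle.$$

The first two terms are nonnegative. The third is at least $-G\varphi(y)$, because $\langle\nu,x-\Pi y\rangle\ge0$. The identity follows by substituting the definition of $\Delta_t$ and using $\sum_jq_j(\mu_j-\bar x)=z-\bar x$. ■

For a comparator $u\in\mathcal X$, the nonnegative sum $S=\sum_t\Delta_t(u)$ is therefore subtracted from the regret. We guess its size on a geometric grid $B_0,\dots,B_L$. For each guess we keep a *locator*, consisting of a vector $\mu_j$ and an invertible matrix $M_j$. It explores at

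$$X_j=\mu_j+M_j^{-1}Z,\qquad Z\sim N(0,I).$$

We will show that $S\le B_j$ implies $\|u-\mu_j\|\le\rho_j$, where $\rho_j=R\|M_j^{-1}\|$. The parameters are

$$R=dL^3,\qquad\epsilon=De^{-L},\qquad B_j=2^jL^{14}dGD,\qquad\eta_j=\frac{R^2}{16B_j},\qquad\gamma_j=\frac{\eta_j}{2LR}.$$

To keep its samples feasible, a locator is moved between rounds by the differential equation

$$\dot M_j=\gamma_j\,\mathbb E[Z\nabla\varphi(X_j)^\top],\qquad\dot\mu_j=-\eta_jM_j^{-1}M_j^{-\top}\,\mathbb E\nabla\varphi(X_j).\tag{6}$$

This flow needs no queries. Its right side is smooth in $(\mu_j,M_j)$, and $\|\dot M_j\|\le\gamma_j$. By Gaussian integration by parts, the derivative of $M_j^\top M_j$ is $2\gamma_j$ times the Hessian of the convex function $\mu_j\mapsto\mathbb E\varphi(X_j)$. So $M_j^\top M_j$ never decreases along the flow, and the solution exists for all times.

---

**Algorithm 1** Gradient descent with Gaussian locators

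Set $J=0$. For $j=0,\dots,L$, set $\mu_j=0$ and $M_j=M_{\rm init}=\frac R{2D}I$.

**for** $t=1,\dots,T$ **do**

1. Let $n$ be the power of two with $n/2<t\le n$. For each $j\ge J$, run (6) until $\mathbb E\varphi(X_j)\le\epsilon$, or until this locator's total flow time over the whole game reaches $16B_j/\epsilon$.

2. If $t=1$, or if $(n,J)$ has changed since the last restart, *restart*: set $c=z=\Pi\mu_J$ and $U=0$. Let $s_j=\sqrt{B_JB_j}/(G\sqrt{dn})$. Check that every $j\ge J$ satisfies
$$\mathbb E\varphi(X_j)\le\epsilon,\qquad\rho_j\le\min\{4D,L^{-7}s_j\},\qquad\|\mu_j-c\|\le2L^{-7}s_j.\tag{7}$$
If not, increase $J$ by one and repeat this step.

3. For $j\ge J$, put $p_j=L^{-8}2^{J-j}$ and $q_j=2p_j$. Put $p_\star=1-3\sum_{j\ge J}p_j$ and compute (5). Independently draw $Z$, $v$ and one of the following types of round.
   - *Descent*, with probability $p_\star$: make a gradient query at $x$.
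   - *Probe $j$*, with probability $p_j$: make a gradient query at $X_j$.
   - *Audit $j$*, with probability $2p_j$: play $X_j$ and $x$, and add $\ell_t(X_j)-\ell_t(x)$ to $U$.

4. Put $\hat h=\nu+\mathbf 1\{\text{descent}\}\tilde g/p_\star$ and $\hat g_j=\mathbf 1\{\text{probe }j\}\tilde g/p_j$. Subtract $\langle\hat h,z-\bar x\rangle$ from $U$. Then update $z$ and each locator $j\ge J$:
$$z^+=\Pi\Big(z-\frac{L^{-8}s_J^2}{B_J}\hat h\Big),\qquad M_j^+=M_j+\gamma_jZ\hat g_j^\top,\qquad\mu_j^+=\mu_j-\eta_j(M_j^+)^{-1}M_j^{-\top}(\hat g_j-\hat h).$$

5. If $\|z^+-c\|>L^{-4}s_J$ (an *escape*) or $U>L^{-3/2}B_J$, increase $J$ by one.

**end for**

---

The player gives up, and plays $0$ from then on, if $J$ exceeds $L$ or if a draw is *irregular*. A draw is irregular if it calls for a query outside $\mathcal K$, if $\|Z\|>\sqrt{dL}$, or if $\zeta>\sqrt L$. On audit rounds we set $\tilde g=0$.

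The rounds played between consecutive restarts form a *phase*. There are at most $3L$ phases, each of length at most its value of $n$. Also $\sum_{t\le T}1/n\le L$.

The counter $U$ measures the cost of exploration. Its increment has conditional mean $\sum_jq_j\bar\Delta_{t,j}$, up to an error of $2G\delta$. Up to the same error, the player's expected loss is $(1-q)f_t(x)+\sum_jq_j\mathbb E_tf_t(X_j)$, as in Lemma 1.

## 3 A regret bound in terms of cumulative curvature

We begin with an inequality that says how much of the curvature seen by a Gaussian can be trusted far from its center. It plays the role of the quadratic surrogates in Lattimore and György (2023) and Fokkema et al. (2024).

**Lemma 2** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $\kappa$-Lipschitz. Put $g=\mathbb E\nabla\phi(Z)$ and $Q=\mathbb E[Z\nabla\phi(Z)^\top]$. Then $Q\succeq0$, and for $\|w\|\le R$,*

$$\langle g,w\rangle+\frac{w^\top Qw}{2LR}\le\phi(w)-\mathbb E\phi(Z)+3\operatorname{tr}Q+2\kappa Re^{-L^2/2}.$$

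**Proof:** The matrix $Q$ is the Hessian at zero of the convex function $w\mapsto\mathbb E\phi(w+Z)$, so $Q\succeq0$. Let

$$\psi(w)=\phi(w)-\mathbb E\phi(Z)-\langle g,w\rangle+\operatorname{tr}Q.$$

Averaging the tangent planes of $\phi$ at $Z$ shows that $\psi\ge0$.

Write $w=ae$ with $\|e\|=1$ and $0\le a\le R$, and write $Z=se+Z'$ with $Z'\perp e$. Define

$$m(s)=\mathbb E[\langle\nabla\psi(Z),e\rangle\mid s],\qquad\tau(s)=\mathbb E[\langle\nabla\psi(Z),Z'\rangle\mid s].$$

Convexity gives $\tau(s)\ge\mathbb E[\psi(Z)\mid s]-\psi(se)\ge0$. We also have $\mathbb E\tau\le\operatorname{tr}Q$, $\mathbb Em=0$ and $|m|\le2\kappa$.

The tangent plane of $\psi$ at $Z$ gives $\psi(w)\ge(a-s)m(s)-\tau(s)$. Since $\psi$ and $\tau$ are nonnegative, this remains true with $m_+=\max\{m,0\}$ in place of $m$. Put $\theta=2\kappa e^{-L^2/2}$, which bounds $\mathbb E[|s\,m(s)|\mathbf 1\{|s|>L\}]$. Taking expectations, and using $\mathbb E|m|=2\mathbb Em_+$, we get

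$$(a-L)\,\mathbb Em_+\le\psi(w)+\operatorname{tr}Q+\theta,\qquad e^\top Qe=\mathbb E[s\,m(s)]\le2L\,\mathbb Em_++\theta.$$

For $a\ge L$ these imply

$$\frac{a-L}{2L}\,e^\top Qe\le\psi(w)+\operatorname{tr}Q+R\theta,$$

and for $a<L$ this inequality is trivial. Hence

$$\frac{w^\top Qw}{2LR}\le\frac a{2L}\,e^\top Qe\le\psi(w)+\frac32\operatorname{tr}Q+R\theta.$$

Substituting the definition of $\psi$ completes the proof. ■

One concentration lemma handles all the noise. Call a real adapted sequence $(V_t)$ *$\Theta$-controlled* if $|V_t|\le b_t(1+\zeta_t)\Xi_t\Xi_t'$, where:

- Each of $\Xi_t,\Xi_t'$ has the form $1+\sqrt d|\langle v_t,e\rangle|$, $1+|\langle Z_t,e\rangle|$ or $1+\|Z_t\|/\sqrt d$, with its own unit vector $e$ fixed before the draws of round $t$.
- The factor $b_t$ depends on those draws only through the type of the round. Surely, $0\le b_t\le\Theta/d$ and $\sum_t\mathbb E_tb_t^2\le\Theta^2/d$.

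**Lemma 3** *Let $(V_t)$ be $\Theta$-controlled for a fixed number $\Theta$. With probability at least $1-2e^{-5dL}$, either some $\zeta_t$ exceeds $\sqrt L$, or every interval of rounds $I$ satisfies $|\sum_{t\in I}(V_t-\mathbb E_tV_t)|\le CL^{3/2}\Theta$.*

The proof is in Appendix A. We call the largest of these absolute sums the *deviation* of the sequence.

Fix a $D/T$-net of $\mathcal X$ and an $e^{-3L}$-net of the unit sphere, each of size at most $e^{4dL}$. Below we apply Lemma 3 to a bounded number of sequences for each net point and each index in $\{0,\dots,L\}$. Sequences are set to zero after the player gives up.

By Markov's inequality and (7), $\mathbb P(\varphi(X_j)\ge\delta)\le\epsilon/\delta$. Together with (4) and a union bound, this shows that with probability at least $1-\alpha$ no draw is irregular and all these deviation bounds hold. **For the rest of this section we work on that event.** We fix a point $u$ of the first net, and let $S=\sum_t\Delta_t(u)$, summed over the rounds the algorithm plays.

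We first study one locator $j$, up to the moment when $J$ exceeds $j$, and drop its subscript. Let $b_t=G\rho/(Bp)$ on its probe rounds and $b_t=G\rho/B$ on other rounds. Since $Bp=L^{-8}B_J$, the tests (7) give

$$b_t\le\frac{4L^{-6}}d,\qquad\mathbb E_tb_t^2\le\frac{2G^2\rho^2}{B^2p}\le\frac{2L^{-6}}{dn}.\tag{8}$$

Thus a sequence bounded by $Cb_t(1+\zeta_t)\Xi_t\Xi_t'$ is $CL^{-5/2}$-controlled, and has deviation at most $C/L$.

For predictable unit vectors $e_t$, put $Y_t=d\,b_t^2(1+\sqrt d|\langle v_t,e_t\rangle|)^2$. By (8), the conditional means of $Y_t$ sum to at most $CL^{-5}$. Since $db_t^2\le4L^{-6}b_t$, its deviation is at most $CL^{-7}$. Hence, for each choice of $e_t$ used below,

$$\sum_tY_t\le CL^{-5}.\tag{9}$$

We need two more estimates. First, $M^+=(I+\gamma Z(M^{-\top}\hat g)^\top)M$, and

$$\gamma\|Z\|\,\|M^{-\top}\hat g\|\le d\,b_t/32\le L^{-6}.\tag{10}$$

So $M$ stays invertible, and $\rho\le5D$ at all times. Second, each update changes $M$ by at most $\gamma dLG/p\le\|M_{\rm init}\|$ in norm, and the flow changes it by at most $16\gamma B/\epsilon\le e^L\|M_{\rm init}\|$ in total. Therefore

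$$\|M\|\le e^{2L}\|M_{\rm init}\|.\tag{11}$$

The next lemma shows that curvature shrinks every locator, whether or not its guess is correct.

**Lemma 4** *In step 2 of round $t$, every locator $j\ge J$ satisfies $\rho_j^2\le\min\{16D^2,\ CdL^5B_j/\Lambda_{t-1}\}$.*

**Proof:** Fix $a$ in the net of the sphere, and define on each round

$$\xi_t=\frac{\gamma\langle Ma,Z\rangle\langle\hat g,a\rangle}{\|Ma\|^2}.$$

Then $\|M^+a\|\ge(1+\xi_t)\|Ma\|$. By (10), $|\xi_t|\le L^{-6}$, so $\log\|Ma\|$ increases by at least $\xi_t-\xi_t^2$. Gaussian integration by parts and $\mathbb P(\varphi(X)<\delta)\ge1/2$ give

$$\mathbb E_t\xi_t=\frac{\gamma\,a^\top\mathbb E_t[\nabla^2f_t(X)]\,a}{\|Ma\|^2}\ge\frac{\gamma\,a^\top H_ta}{2\|Ma\|^2}.$$

Put $e=Ma/\|Ma\|$. Since $1/\|Ma\|\le\rho/R$, equation (4) gives

$$|\xi_t|\le L^{-1}b_t\,\zeta_t\,|\langle Z,e\rangle|\,\sqrt d\,|\langle v,a\rangle|.$$

Thus $(\xi_t)$ has deviation at most $C/L$, and $\xi_t^2\le Y_t$ with $e_t=a$.

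Write $M_{(t)}$ for the matrix in step 2 of round $t$. The flow cannot decrease $\|Ma\|$, so for $t'\le t$,

$$\log\frac{\|M_{(t)}a\|}{\|M_{(t')}a\|}\ge\sum_{i=t'}^{t-1}\frac{\gamma\,a^\top H_ia}{2\|M_{(i)}a\|^2}-\frac CL.$$

In particular $\|M_{(t')}a\|\le1.1\|M_{(t)}a\|$ for all $t'\le t$, and $\|M_{\rm init}\|\le1.1\|M_{(t)}a\|$. Now take $t'=1$. The left side is at most $2L$ by (11), so $\|M_{(t)}a\|^2\ge\gamma\Lambda_{t-1}/(9L)$.

By (11), passing from the net to an arbitrary unit vector changes $\|M_{(t)}a\|$ by at most $e^{-L}\|M_{\rm init}\|$. So the smallest singular value of $M_{(t)}$ is at least $0.9$ times the minimum over the net. The claim follows from $\|M_{\rm init}\|=R/(2D)$ and $R^2L/\gamma=32dL^5B$. ■

We next show that a locator with a correct guess keeps track of $u$ and explores cheaply.

**Lemma 5** *Suppose that $B_j\ge S$. As long as $J\le j$, locator $j$ satisfies $\|u-\mu_j\|\le\rho_j$, does not exhaust its flow time, and has $\sum_{t\in I}\bar\Delta_{t,j}\le4B_j$ on every interval $I$.*

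**Proof:** Let $w=M(u-\mu)$. Define $g$ and $Q$ as in Lemma 2, using $\phi(\cdot)=\Delta_t(\mu+M^{-1}\cdot)$ on round $t$, and $\phi(\cdot)=\varphi(\mu+M^{-1}\cdot)$ during the flow.

We first bound the accumulated trace of $Q$. Along the flow, $\log|\det M|$ has derivative $\gamma\operatorname{tr}Q$. On round $t$ it increases by $\log(1+\xi_t')\ge\xi_t'-\xi_t'^2$, where $\xi_t'=\gamma\langle M^{-\top}\hat g,Z\rangle$. We have

$$\mathbb E_t\xi_t'=\gamma\operatorname{tr}Q,\qquad|\xi_t'|\le dL^{-1}b_t\,\zeta_t\,\|Z\|/\sqrt d.$$

So $(\xi_t')$ has deviation at most $Cd/L$, and $\xi_t'^2\le dY_t$. By (9) and (11), at every time,

$$\gamma\Big(\sum_t\operatorname{tr}Q+\int\operatorname{tr}Q\Big)\le3dL.\tag{12}$$

Initially $\|w\|\le R/2$. Suppose that $\|w\|\le R$ has held so far. Along the flow, $\dot w=\gamma Qw+\eta g$, while $\varphi(u)=0$ and $\mathbb E\varphi(X)\ge\epsilon$. Lemma 2 with $\kappa=\rho/R$ gives

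$$\langle w,\dot w\rangle\le\eta\,(3\operatorname{tr}Q-\epsilon/2).$$

On round $t$,

$$w^+-w=\gamma Z\langle\hat g,u-\mu\rangle+\eta M^{-\top}(\hat g-\hat h).$$

So $\frac12\|w\|^2$ increases by $V_t+\frac12\|w^+-w\|^2$, where

$$V_t=\gamma\langle w,Z\rangle\langle\hat g,u-\mu\rangle+\eta\langle\hat g-\hat h,u-\mu\rangle.$$

Lemma 2 with $\kappa=3G\rho/R$ gives

$$\mathbb E_tV_t=\gamma\,w^\top Qw+\eta\langle g,w\rangle\le\eta\big(\Delta_t(u)-\bar\Delta_t+3\operatorname{tr}Q+G\epsilon\big).$$

Let $e_t$ be a unit vector parallel to $u-\mu$. Since $\|u-\mu\|\le\rho$, equation (4) gives

$$|V_t|\le CR^2b_t(1+\zeta_t)\Xi_t\Xi_t',\qquad\|w^+-w\|^2\le CR^2L\,Y_t.$$

Apply Lemma 3 to $V_t$ times the predictable indicator of $\|w\|\le R$, and use (9). The deviation and the second-order terms together contribute at most $CR^2/L$.

Let $\tau$ be the total flow time so far. Adding all increments and using (12), we obtain

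$$\frac{\|w\|^2}2+\eta\sum_t(\bar\Delta_t+G\epsilon)+\frac{\eta\epsilon\tau}2\le\frac{R^2}8+\eta S+18dL^2R+2\eta TG\epsilon+\frac{CR^2}L\le\frac{R^2}4.$$

Each term $\bar\Delta_t+G\epsilon$ is nonnegative by Lemma 1 and (7). Hence $\|w\|\le R/\sqrt2$. By induction over rounds and continuity along the flow, the assumption $\|w\|\le R$ never fails, and so $\|u-\mu\|\le\rho$. The same inequality gives $\tau\le8B/\epsilon$ and $\sum_t(\bar\Delta_t+G\epsilon)\le4B$. ■

Three further sources of noise concern the player's own loss.

**Lemma 6** *For each $k\in\{0,\dots,L\}$, the following sequences, restricted to rounds with $J\le k$, have deviation at most $CB_k/L^2$:*

1. *the player's loss minus $\ell_t(x)$;*
2. *the increments of $U$;*
3. *$\langle\hat h,z-u\rangle$, restricted further to rounds with $\|z-u\|\le2L^{-4}B_k/(G\sqrt{dn})$.*

**Proof:** By (7) and step 5, $\|z-\mu_j\|\le2L^{-4}s_j$ for all $j\ge J$. Consequently

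$$\|z-x\|\le\|z-\bar x\|\le2\sum_jq_j\|z-\mu_j\|\le CL^{-12}s_J.$$

These distances are also at most $CD$. Therefore

$$\|X_j-x\|\le C\min\{D,L^{-4}s_j\}\,(1+\|Z\|/\sqrt d).$$

For the first two sequences, take the controlling factor to be $CG(\delta+\|z-\bar x\|)$, plus $CG\min\{D,L^{-4}s_j\}$ on probe and audit rounds of locator $j$. For the third, take it to be $CG\|z-u\|$.

Each factor is at most $CGD\le CL^{-14}B_k/d$. Since $p_js_j^2=L^{-8}s_J^2$ and $\delta\le L^{-14}s_J$, each has conditional second moment at most $CL^{-8}B_k^2/(dn)$. The sequences are therefore $CL^{-7/2}B_k$-controlled, and Lemma 3 applies. ■

We can now state the main result.

**Theorem 7** *Let an adaptive adversary choose convex $G$-Lipschitz losses. With probability at least $1-\alpha$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le L^{20}\max_{1\le t\le T}\min\left\{GD\sqrt{dt},\ \frac{d^2G^2t}{\Lambda_t}\right\},$$

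*simultaneously for all matrices $H_1,\dots,H_T$ that satisfy (2).*

**Proof:** The event on which we work does not depend on the matrices $H_t$. Recall that $\Lambda_t\le4tG/D$. If $T<d$, then $\mathrm{Reg}_T\le GDT\le4\beta_T$ and we are done. Otherwise, the term $t=d$ shows that $\beta_T\ge dGD/4$.

Choose the net point $u$ within $2D/T$ of a best point in hindsight. Let $j^*$ be the smallest index with $B_{j^*}\ge\max\{S,L^{20}\beta_T\}$. Since $S\le CGDT$ and $\beta_T\le GD\sqrt{dT}$, we have $j^*\le L$. Since $B_0\le L^{20}\beta_T$, we also have $B_{j^*}\le2\max\{S,L^{20}\beta_T\}$.

*Once $J\ge j^*$, only an escape can increase $J$.* In this case Lemma 5 applies to every remaining locator, so the first test in (7) passes.

The second test passes for $t=1$ by the choice of $B_0$. For $t\ge2$ we have $n\le2(t-1)$, and there are two cases.

- If $\beta_T\ge GD\sqrt{d(t-1)}$, then $L^{-7}s_j\ge4D\ge\rho_j$ by Lemma 4.
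- Otherwise $\beta_T\ge d^2G^2(t-1)/\Lambda_{t-1}$. Then Lemma 4 gives $\rho_j\le4D$ and $\rho_j^2\le CL^5B_j\beta_T/(dG^2n)\le L^{-14}s_j^2$.

For the third test, note that $\|c-u\|\le\|\mu_J-u\|\le L^{-7}s_J$ held at the last restart. Hence $\|\mu_j-c\|\le\rho_j+L^{-7}s_J\le2L^{-7}s_j$. Finally, Lemmas 5 and 6 give

$$U\le\sum_{j\ge J}4q_jB_j+2TG\delta+CB_J/L^2<L^{-3/2}B_J.$$

This proves the claim. No escape is possible when $J=L$, since then $L^{-4}s_J\ge D$. So the player never gives up.

*The regret of the descent iterate.* Let $k$ be the maximum of $j^*$ and all values of $J$ used in step 3. In every phase, locator $k$ satisfies both (7) and Lemma 5. Therefore

$$\|c-u\|\le3L^{-7}s_k\le\frac{3L^{-7}B_k}{G\sqrt{dn}}.$$

In particular, the extra restriction in Lemma 6 holds on every round.

Consider one phase, with step size $\eta_\star=L^{-8}s_J^2/B_J$, and let $z'$ be the iterate after its last update. Since $\|\hat h\|\le3G\sqrt{dL}$, we have $\|z'-c\|\le2L^{-4}s_J$. The usual telescoping argument for projected gradient descent gives

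$$\begin{aligned}\sum_{t\in\text{phase}}\langle\hat h,z-u\rangle&\le\frac{\|c-u\|^2-\|z'-u\|^2}{2\eta_\star}+\frac92\eta_\star ndLG^2\\&\le\frac{\|z'-c\|\,\|c-u\|}{\eta_\star}-\frac{\|z'-c\|^2}{2\eta_\star}+CL^{-7}B_J\\&\le CL^{-3}B_k-\frac{B_J}2\mathbf 1\{\text{the phase ends in an escape}\}.\end{aligned}$$

*The cost of exploration.* One increment of $U$ is at most $CGD\sqrt{dL}\le L^{-3/2}B_0$. So every phase ends with $U\le2L^{-3/2}B_k$. Summing over phases and applying Lemma 6 gives

$$\sum_t\sum_jq_j\bar\Delta_{t,j}\le CB_k/\sqrt L.$$

Now sum the identity of Lemma 1 over all rounds and use Lemma 6 again. The errors from smoothing and from the net total at most $CGD$. We obtain

$$\mathrm{Reg}_T\le\frac{CB_k}{\sqrt L}-S-\sum_{\text{escapes}}\frac{B_J}2.$$

If $k>j^*$, then $J$ passed from $k-1$ to $k$ by an escape. That escape contributes $-B_k/4$, so the right side is negative. If $k=j^*$, then $CB_k/\sqrt L\le\max\{S,L^{20}\beta_T\}$, so the right side is at most $L^{20}\beta_T$. ■

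**Corollary 8** *With probability at least $1-\alpha$,*

$$\mathrm{Reg}_T\le L^{20}\min\Big\{GD\sqrt{dT},\ d^2G^2\sum_{t=1}^T\frac1{\Lambda_t}\Big\}.$$

*On the same event, if $\Lambda_t\ge\sigma t$ for all $t>t_0\ge0$, then*

$$\mathrm{Reg}_T\le L^{20}\Big(GD\sqrt{dt_0}+\min\Big\{GD\sqrt{dT},\ \frac{d^2G^2}\sigma\Big\}\Big).$$

**Proof:** Since $\Lambda_t$ is nondecreasing, $t/\Lambda_t\le\sum_{i\le t}1/\Lambda_i$. This gives the first bound. For the second, split the maximum in Theorem 7 at $t_0$. ■

## 4 A matching lower bound for quadratic losses

In this section we show that the factor $d^2$ cannot be reduced. The adversary hides the comparator at the end of a chain of random linear maps, and presents the links of the chain in reverse order. The player then either advances only one link per pass, or pays to learn an entire matrix.

The notation of this section is separate from that of Sections 2 and 3. Let $m=\lceil C_1\log T\rceil$ for a sufficiently large absolute constant $C_1$. Take $\mathcal K=\mathcal B$ and $G=1$, and assume for now that $T\ge d\ge m^{30}$ and $0<\sigma\le m^{-8}$.

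Put $k=\lfloor d/m\rfloor$. Split $x\in\mathbb R^d$ into blocks $x^1,\dots,x^m\in\mathbb R^k$ and a remainder $x^{\rm rest}$. Let $A_1,\dots,A_m$ be independent $k\times k$ matrices with independent $N(0,1/k)$ entries. Fix $u^0\in\mathbb R^k$ of norm $\rho=m^{-2}$. Define the comparator $u$ by $u^j=A_ju^{j-1}$ and $u^{\rm rest}=0$. With $x^0$ standing for the constant $u^0$, the *links* are

$$\phi_j(x)=\frac h2\|x^j-A_jx^{j-1}\|^2+\frac h2\|x^{\rm rest}\|^2,\qquad h=4m^5\sigma.$$

Each link vanishes at $u$. Let $\varsigma^2=1/(md)$. Let $P$ be the largest integer with $1+m(2^P-1)\le T/2$, so that $P<m$. The mean losses follow this schedule.

- Round 1 uses $\frac h2\|x\|^2$.
- Passes $i=1,\dots,P$ follow. Pass $i$ presents $\phi_m,\phi_{m-1},\dots,\phi_1$ in that order, each for $2^{i-1}$ rounds.
- The remaining rounds, at least $T/2$ in number, use $\frac{h'}2\|x^{P+1}-u^{P+1}\|^2$, where $h'=k\varsigma/\sqrt T$.

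The loss $\ell_t$ is the mean loss plus $\langle\xi_t,x\rangle+\omega_t$. Here $\xi_t\sim N(0,\varsigma^2I)$ and $\omega_t\sim N(0,\Omega^2)$ are independent, and $\Omega$ is large.

**Lemma 9** *With probability at least $1-e^{-m}$, we have $\|A_j\|\le m$ for all $j$, $u\in\mathcal K$, every loss is $1$-Lipschitz on $\mathcal K$, and the Hessians of the losses satisfy $\Lambda_t\ge\sigma t$ for all $t$.*

The proof is in Appendix B.

The offsets $\omega_t$ will let us reduce to a player who sees only the difference of the two values. The difference of a quadratic at two points is determined by its gradient at their midpoint. Such a player therefore chooses a midpoint $x_t\in\mathcal K$ and a unit vector $v_t$, and observes the derivative of the mean loss at $x_t$ along $v_t$, plus independent $N(0,\varsigma^2)$ noise.

Let $\mathcal C$ be the expected sum of the mean losses at $x_2,\dots,x_T$. A *transcript* consists of the player's random seed and the observations so far. Let $\mathcal T_i$ be the transcript at the end of pass $i$. Each observation during the passes involves only one matrix, so the matrices remain conditionally independent given the transcript. We write $I$ for mutual information and $\mathsf H$ for differential entropy.

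**Lemma 10** *If $Y$ is a square-integrable variable $s$ plus independent $N(0,\varsigma^2)$ noise, then $4\varsigma^2I(s;Y)^2\le\operatorname{Var}(\mathbb E[s\mid Y])$.*

**Proof:** Let $V=\operatorname{Var}s$. Then $I(s;Y)\le\frac12\log(1+V/\varsigma^2)$. Comparison with the best linear predictor gives $\operatorname{Var}(\mathbb E[s\mid Y])\ge V^2/(V+\varsigma^2)$. Now use $\log(1+a)\le a/\sqrt{1+a}$ for $a\ge0$. ■

The next lemma shows that information about a link must be paid for with loss.

**Lemma 11** *For every $j$, $I(A_j;\mathcal T_P)\le m^2d\sqrt{h\mathcal C+1}$.*

**Proof:** Write $\nabla\phi_j(x)=hW\tilde x$, where $\tilde x=(x,1)$. The matrix $W$ is a function of $A_j$ and satisfies $\mathbb E\|W\|^4\le C$. In this proof $\mathbb E_t$ conditions only on the transcript before round $t$. Define

$$\bar W_t=\mathbb E_tW,\qquad\Sigma_t=\mathbb E_t[(W-\bar W_t)^\top(W-\bar W_t)]+I/T,$$

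$$\Gamma_t=\Sigma_t-\mathbb E_t\Sigma_{t+1}=\mathbb E_t[(\bar W_{t+1}-\bar W_t)^\top(\bar W_{t+1}-\bar W_t)].$$

Let $\iota_t$ be the information that round $t$ gives about $A_j$, given the realized transcript. It is zero unless the round presents link $j$. In that case Lemma 10 gives

$$4\varsigma^2\iota_t^2\le h^2\,\tilde x_t^\top\Gamma_t\tilde x_t\le\big(h^2\,\tilde x_t^\top\Sigma_t\tilde x_t\big)\operatorname{tr}(\Sigma_t^{-1}\Gamma_t).$$

By concavity, $\operatorname{tr}(\Sigma_t^{-1}\Gamma_t)\le\log\det\Sigma_t-\mathbb E_t\log\det\Sigma_{t+1}$. The expected sum of these traces is therefore at most $(d+1)\log(CT)\le dm$.

For the other factor,

$$h^2\,\tilde x_t^\top\Sigma_t\tilde x_t\le\mathbb E_t\|\nabla\phi_j(x_t)\|^2+2h^2/T.$$

When $\|A_j\|\le m$, we have $\|\nabla\phi_j\|^2\le4hm^2\phi_j$. By Lemma 9 and Cauchy–Schwarz, the complementary event contributes at most $CTh^2e^{-m/2}\le h^2$ in total. So the expected sum of this factor over the rounds of link $j$ is at most $4hm^2\mathcal C+3h^2$. The chain rule and Cauchy–Schwarz now give

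$$I(A_j;\mathcal T_P)^2\le\frac{md}4\cdot dm\cdot(4hm^2\mathcal C+3h^2)\le m^4d^2(h\mathcal C+1).\qquad\blacksquare$$

We measure what is known about a vector $w\in\mathbb R^k$ by its entropy deficit

$$\operatorname{def}(w\mid\mathcal T)=\log\frac{2\pi e}k-\frac2k\mathsf H(w\mid\mathcal T).$$

A mostly unknown matrix preserves uncertainty, even after its input is revealed.

**Lemma 12** *Let $A$ be distributed as $A_1$, and let $\mathbb E\|w\|^2=1$. Suppose that $A$ and $w$ are conditionally independent given $\mathcal T$, that $I(A;\mathcal T)\le k^2m^{-6}$, and that $\operatorname{def}(w\mid\mathcal T)\le1$. Then*

$$\operatorname{def}(Aw\mid w,\mathcal T)\le\operatorname{def}(w\mid\mathcal T)+1/m.$$

**Proof:** Let $N=\lceil k/m^2\rceil$. Given $\mathcal T$, draw $N$ independent copies $w_1,\dots,w_N$ of $w$, independently of $A$. Let $F$ be the matrix with these columns, and let the columns of $O$ be an orthonormal basis of their span. Subadditivity of entropy and a linear change of variables give

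$$N\,\mathsf H(Aw\mid w,\mathcal T)\ge\mathsf H(AF\mid F,\mathcal T)=\mathsf H(AO\mid F,\mathcal T)+\frac k2\,\mathbb E\log\det(F^\top F).\tag{13}$$

Consider the first term on the right. Let $\kappa$ be the average relative entropy of the conditional law of $AO$ with respect to a matrix of independent $N(0,1/k)$ entries. Data processing gives $\kappa\le I(A;\mathcal T)\le kNm^{-4}$. With $s=\mathbb E\|AO\|_{\rm F}^2/N$,

$$\mathsf H(AO\mid F,\mathcal T)=\frac{kN}2\Big(\log\frac{2\pi}k+s\Big)-\kappa.$$

This entropy is also at most $\frac{kN}2\log(2\pi es/k)$. So $s-1-\log s\le2m^{-4}$, which implies $s\ge1-2m^{-2}$. Therefore

$$\mathsf H(AO\mid F,\mathcal T)\ge\frac{kN}2\Big(\log\frac{2\pi e}k-\frac4{m^2}\Big).\tag{14}$$

Next, $\det(F^\top F)$ is the product of the squared distances from each $w_i$ to the span of its predecessors. Enlarge that span to a subspace $V$ of dimension $N$, using only the predecessors. Let $a_i$ be the distance from $w_i$ to $V$, and put $n=k-N$.

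Apply Gibbs' inequality to $w_i$, given $\mathcal T$ and $V$. As the reference density, use the product of $N(0,I/N)$ on $V$ and the density $\Gamma(n/2)\pi^{-n/2}\|y\|^{2-n}e^{-\|y\|^2}$ on $V^\perp$. Since $\pi^{n/2}/\Gamma(n/2)\le k(2\pi e/n)^{n/2}$, we get

$$\mathsf H(w\mid\mathcal T)\le\frac N2\log\frac{2\pi e}N+\frac n2\log\frac{2\pi e}n+1+\log k+\frac{n-2}2\,\mathbb E\log a_i^2.$$

Rearranging gives

$$-\mathbb E\log a_i^2\le\frac k{n-2}\Big(\operatorname{def}(w\mid\mathcal T)+\frac Nk\log\frac kN+\frac nk\log\frac kn+\frac{2+2\log k}k\Big)\le\operatorname{def}(w\mid\mathcal T)+\frac{C\log m}{m^2}.$$

Substituting this and (14) into (13) proves the lemma. ■

**Theorem 13** *Let $\mathcal K$ be a Euclidean ball of diameter $D$. Let $T\ge\max\{d,2\}$, $m=\lceil C_1\log T\rceil$ and $0<\sigma\le m^{-8}G/D$. For every two-point player, there is a fixed sequence of convex quadratic losses, $G$-Lipschitz on $\mathcal K$, whose Hessians satisfy $\Lambda_t\ge\sigma t$ for all $t$, and on which*

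$$\mathbb E\,\mathrm{Reg}_T\ge m^{-61}\min\left\{GD\sqrt{dT},\ \frac{d^2G^2}\sigma\right\}.$$

**Proof:** By scaling, take $\mathcal K=\mathcal B$ and $G=1$. Suppose first that $d\ge m^{30}$, and consider a player who sees only differences. We claim that

$$\mathcal C\ge\min\{m^{-6}\sqrt{dT},\ m^{-28}d^2/\sigma\}.\tag{15}$$

This is immediate if $h\mathcal C+1>d^2m^{-22}$. Otherwise Lemma 11 gives $I(A_j;\mathcal T_P)\le k^2m^{-6}$ for every $j$.

Put $w^j=u^j/\rho$, so that $\mathbb E\|w^j\|^2=1$. We show by induction that $\operatorname{def}(w^{i+1}\mid\mathcal T_i)\le i/m$. For $i=0$ this holds because $w^1\sim N(0,I/k)$ and round 1 carries no information.

For $i\ge1$, let $\mathcal T_i'$ be the transcript just before link $i$ is presented in pass $i$. Between $\mathcal T_{i-1}$ and $\mathcal T_i'$, only links with index greater than $i$ appear. Hence

$$\operatorname{def}(w^i\mid\mathcal T_i')=\operatorname{def}(w^i\mid\mathcal T_{i-1}).$$

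Between $\mathcal T_i'$ and $\mathcal T_i$, the conditional law of $A_{i+1}$ does not change. Hence

$$\mathsf H(w^{i+1}\mid\mathcal T_i)\ge\mathsf H(w^{i+1}\mid\mathcal T_i,A_1,\dots,A_i)=\mathsf H(A_{i+1}w^i\mid w^i,\mathcal T_i').$$

Lemma 12 completes the induction. In particular, $\operatorname{def}(w^{P+1}\mid\mathcal T_P)\le1$.

On the remaining rounds, let $\bar u_t$ be the conditional mean of $u^{P+1}$ given the transcript, and let $\iota_t$ be the information gained about $u^{P+1}$. Lemma 10 gives

$$4\varsigma^2\,\mathbb E\iota_t^2\le h'^2\,\mathbb E\|\bar u_{t+1}-\bar u_t\|^2.$$

The expected squared martingale increments sum to at most $\rho^2\le1$. So the total information is at most $h'\sqrt T/(2\varsigma)=k/2$, and the deficit of $w^{P+1}$ never exceeds $2$. The maximum entropy inequality then gives

$$\mathbb E\|x_t^{P+1}-u^{P+1}\|^2\ge e^{-2}\rho^2$$

on each of these rounds. Therefore $\mathcal C\ge Th'\rho^2/(4e^2)\ge m^{-6}\sqrt{dT}$, which proves (15).

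By convexity, the player's expected regret against $u$ is at least $\mathcal C-1$, where the subtracted term accounts for round 1.

Two reductions remain. Both use the fact that the offsets cancel in the regret against $u$, so that its second moment is at most $CT^2$, uniformly in $\Omega$.

- A general player sees $\ell_t(y_{t,1})$ as well as the difference. Replace this extra observation by $\omega_t$, which the player could have drawn privately. This changes the joint law of the matrices, the vectors $\xi_t$ and the queries by an amount that vanishes in total variation as $\Omega\to\infty$. For large $\Omega$, the expected regret changes by at most $1$.
- When the event of Lemma 9 fails, replace every loss by $\frac\sigma2\|x\|^2$, for which the regret is nonnegative. By Cauchy–Schwarz, this lowers the expected regret by at most $CTe^{-m/2}\le1$.

We now have a distribution over valid sequences with expected regret at least the right side of (15) minus $3$. That right side is at least $m^{24}$, so some sequence satisfies the theorem.

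Finally, suppose that $d<m^{30}$. Let $n=\min\{T,\lfloor1/(4\sigma^2)\rfloor\}$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs. Use the losses $\frac\sigma2\|x\|^2+\frac12\varepsilon_t\langle e_1,x\rangle$ for $t\le n$. Afterwards use $\frac\sigma2\|x-u\|^2$, where $u=-\operatorname{sign}(\sum_t\varepsilon_t)e_1$. The expected regret is at least

$$\tfrac12\big(\sqrt{n/2}-\sigma n\big)\ge\sqrt n/10.$$

This suffices because $d^2<m^{60}$. ■

## 5 Discussion

Two function values per round suffice to exploit curvature that appears only after the losses are added together. On the ball, Corollary 8 with $\alpha=1/T$ and Theorem 13 determine the minimax regret under $\Lambda_t\ge\sigma t$, up to logarithmic factors, in the parameter range of that theorem. For long horizons polynomial in $d$ and $G/(\sigma D)$, the rate is $d^2G^2/\sigma$. This is a factor $d$ above the rate for individually strongly convex losses.

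Several questions remain. We do not know whether a single algorithm can attain both our bound and the $\tilde O(dG^2/\sigma)$ rate for individually strongly convex losses. The exact logarithmic factors are also open. Finally, we have not analyzed running time, which would require approximating the Gaussian integrals in (6).

## A Proof of Lemma 3

**Proof:** We use Bernstein's inequality for martingales in the following form (Pinelis, 1994, Section 3). Suppose that martingale differences $D_t$ satisfy, almost surely,

$$\sum_t\mathbb E_t|D_t|^i\le\frac{i!}2\,\mathsf v\,\mathsf a^{i-2}\qquad\text{for all integers }i\ge2.$$

Then the probability that some partial sum exceeds $y$ in absolute value is at most $2\exp(-y^2/(2\mathsf v+2\mathsf ay))$.

Given the past and the type of the round, $\Xi_t$ and $\Xi_t'$ have sub-Gaussian norm at most $C$. By Cauchy–Schwarz, their product has $i$-th moment at most $C^i\,i!$. Let $V_t'=V_t\mathbf 1\{\zeta_t\le\sqrt L\}$. Then $V_t'-\mathbb E_tV_t'$ satisfies the moment condition with

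$$\mathsf v=CL\Theta^2/d,\qquad\mathsf a=C\sqrt L\,\Theta/d.$$

So all its partial sums are at most $CL^{3/2}\Theta$ in absolute value, except with probability $2e^{-5dL}$.

By (4) and Hölder's inequality, $|\mathbb E_t(V_t-V_t')|\le C\Theta e^{-L/8}$. These errors sum to at most $\Theta$. If no $\zeta_t$ exceeds $\sqrt L$, then $V_t=V_t'$ for all $t$. The lemma follows, since a sum over an interval is a difference of two partial sums. ■

## B Proof of Lemma 9

**Proof:** Let $M=A_j\cdots A_i$, where $i\le j$. Let $v$ be an independent uniform unit vector in $\mathbb R^k$, and put $q=\lfloor k/m\rfloor$. The variable $\|Mv\|^2$ is distributed as a product of at most $m$ independent copies of $\chi_k^2/k$. Thus

$$\mathbb E\|Mv\|^{2q}\le\prod_{l<q}(1+2l/k)^m\le e^{mq^2/k}\le e^q.$$

On the other hand, $\mathbb E\|Mv\|^{2q}\ge\mathbb E\|M\|^{2q}\,\mathbb Ev_1^{2q}$, and

$$\mathbb Ev_1^{2q}=\prod_{l<q}\frac{2l+1}{k+2l}\ge\frac{q!}{(3k)^q}\ge(6em)^{-q}.$$

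Markov's inequality gives $\mathbb P(\|M\|>m)\le(6e^2/m)^q\le e^{-q}$. Also, $\mathbb P(\|\xi_t\|>1/2)\le e^{-md/C}$. Since $q\ge m^2$, with probability at least $1-e^{-m}$ all these products have norm at most $m$ and all $\xi_t$ have norm at most $1/2$.

On this event, $\|u\|\le m^{3/2}\rho\le1$. The gradient of every mean loss has norm at most $\max\{2h(1+m^2),2h'\}\le1/2$ on $\mathcal K$. So the losses are $1$-Lipschitz.

It remains to bound the curvature. For a direction $y$, put $e^j=y^j-A_jy^{j-1}$, with $y^0=0$. Then $y^j=\sum_{i\le j}A_j\cdots A_{i+1}e^i$, so

$$\sum_j\|y^j\|^2\le m^4\sum_j\|e^j\|^2.$$

Hence $\sum_j\nabla^2\phi_j\succeq hm^{-4}I$. If exactly $i$ passes are complete at round $t$, then, counting round 1, we have $\Lambda_t\ge hm^{-4}2^i$. The definition of $P$ gives $t\le4m2^i$. Therefore $\Lambda_t\ge ht/(4m^5)=\sigma t$. ■
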